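# Sharp Conditions for the Robustness of Classifiers with Minimal Dirichlet Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can be trusted on inputs chosen by an adversary only if its value at every input settles as training data accumulate. Barati, Safabakhsh and Rahmati stated that holomorphic classifiers of minimal Dirichlet energy have this property. We determine when they do. Their support vector rule converges uniformly, whatever the labels, if and only if one function of the input, its leverage, has finite mean. For uniform samples from a bounded convex domain in $\mathbb C^d$, this happens exactly when $d=1$. We then reweight the rule so that, on balls, polydiscs and their products in any dimension, it is robust for every distribution and stable under poisoning. For networks with $N$ features and $n$ samples we find sharp thresholds. On the ball with $d\ge2$, values converge uniformly precisely when $N=o(n^{d/(d-1)})$, and gradients precisely when $N=o(n)$. For real cosine networks with $d\ge3$ inputs the threshold is $N=o(n^{d/(d-2)})$. Far above it, any fixed amount of label noise puts an adversarial example next to every input.

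## 1 Introduction

Models that predict well on natural data can often be made to fail by a small, deliberate change of the input. Bounds on the average error do not exclude this, because an adversary may search a set of tiny probability. What is needed is control of the learned function at all points simultaneously.

Szegedy et al. [18] described adversarial examples as rare pockets of the input space. Goodfellow et al. [7] traced them to linear behaviour in high dimension, and Ilyas et al. [11] to predictive but fragile features. Barati, Safabakhsh and Rahmati [1] attribute them to a failure of uniform convergence. Their main result [1, Theorem 4.2] states that a holomorphic learning rule which minimizes the Dirichlet energy is robust. It places no condition on the dimension, the distribution or the number of features, and its geometric argument gives no rate. The stability theory of support vector machines [9, 12] does not settle the matter, since its uniform bounds require a bounded kernel, and functions of finite Dirichlet energy can be unbounded.

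In this paper we replace that statement by necessary and sufficient conditions. Theorem 4.1 gives the criterion for robustness. Theorem 4.2 shows that the statement of [1] holds on bounded planar convex domains and fails on every bounded convex domain of higher dimension. Theorem 4.3 gives a rate on the disc. Theorem 4.4 gives an energy-minimizing rule that is robust in all dimensions, with no assumption on the distribution. Finally, Theorems 5.2 and 5.3 determine how many features a network can have before it loses robustness and transfer. Earlier work is discussed in Appendix A, and the proofs are in Appendix B.

## 2 Preliminaries

A *task* is a probability measure $P$ on $\mathcal X\times\{\pm1\}$, and $\mu$ denotes its marginal on $\mathcal X$. The samples $(z_i,t_i)$ are independent with law $P$, and $P_n$ is the empirical measure of the first $n$. A hypothesis $f:\mathcal X\to\mathbb C$ predicts the sign of $\Re f$. Eliminating the slack variables from the complex support vector classifier (SVC) of [1] gives the loss
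$$\ell(t,w)=\max\{1-t\Re w,\ |\Im w|\}.$$
It is nonnegative, convex and 1-Lipschitz in $w$.

**Definition 2.1 (weighted SVC rule).** Let $\mathcal H$ be a reproducing kernel Hilbert space on $\mathcal X$, let $\omega:\mathcal X\to(0,1]$ be continuous, and let $\lambda>0$. For a measure $Q$ of mass at most one, $f_Q$ is the minimizer over $\mathcal H$ of
$$J_Q(f)=\frac\lambda2\|f\|^2+\int\omega(z)\,\ell(t,f(z))\,dQ(z,t).$$
Given a *schedule* $(\lambda_n)$, the rule outputs $f_n=f_{P_n}$, computed with $\lambda=\lambda_n$.

The case $\omega=1$ is the SVC with slack penalty $1/(\lambda_nn)$. The functional $J_Q$ is lower semicontinuous and strongly convex, and $J_Q(0)\le1$. Hence $f_Q$ exists, is unique, and satisfies
$$\|f_Q\|^2\le\frac2\lambda,\qquad J_Q(f)-J_Q(f_Q)\ge\frac\lambda2\|f-f_Q\|^2\quad(f\in\mathcal H).\tag{1}$$

**Definition 2.2 (robust learner).** The rule is *robust* for $P$ if, almost surely, $f_n$ converges uniformly on $\mathcal X$.

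The limit $f$ is nonrandom, by the Hewitt–Savage law. Once $\|f_n-f\|_\infty\le\epsilon$, the predictions of $f_n$ and $f$ can differ only where $|\Re f|\le\epsilon$. Thus sampling creates no adversarial examples away from the limiting decision boundary.

Definition 2.2 is [1, Definition 2.3] restricted to natural samples. Some restriction is unavoidable. Many copies of one positive sample and many copies of one negative sample are both large training sets, and no useful rule treats them alike. Theorem 4.4 will nevertheless give a guarantee that covers all training sets.

## 3 The space of finite-energy hypotheses

Let $\mathcal X\subset\mathbb C^d$ be bounded, open and connected, with $0\in\mathcal X$. Let $V$ be its normalized volume.

**Definition 3.1 (the Dirichlet space).** $\mathcal H$ is the space of holomorphic functions on $\mathcal X$ with
$$\|f\|^2=|f(0)|^2+E[f]<\infty,\qquad E[f]=\int_{\mathcal X}\sum_j|\partial_jf|^2\,dV.$$

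The energy does not see constants, so we add $|f(0)|^2$ to make the output unique. By the Cauchy estimates, $\mathcal H$ has a continuous reproducing kernel $K(z,w)=K_w(z)$. It satisfies $K(0,w)=1$ and $K(w,w)\ge1$.

**Definition 3.2 (leverage).** The *leverage* of $w\in\mathcal X$ is $M(w)=\sup_{z}|K(z,w)|\in[1,\infty]$.

**Proposition 3.3.** *$M$ is locally bounded in the following two cases.*

1. *$\mathcal X\subset\mathbb C$ is simply connected. If $\phi$ maps $\mathcal X$ conformally onto the unit disc $\mathbb D$ with $\phi(0)=0$, then*
$$M(w)=1+\frac{\operatorname{area}(\mathcal X)}{\pi}\log\frac1{1-|\phi(w)|}.$$
2. *$\mathcal X$ is the open unit ball of a complex norm on $\mathbb C^d$. This includes all products of balls and polydiscs.*

The authors of [1] also allow uniform convergence to be weakened to compact convergence, that is, uniform convergence on compact subsets. That weaker property always holds, and it does not distinguish their robust rule from their nonrobust one.

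**Proposition 3.4.** *For every domain, weight, task and constant $\lambda$, almost surely $f_n\to f_P$ compactly. The same holds with the Bergman space $A^2(\mathcal X)$ in place of $\mathcal H$.*

## 4 Robust classification on complex domains

We begin with the disc. While all predictions are small the loss is linear, and the unweighted rule returns $(\lambda n)^{-1}\sum_it_iK_{z_i}$. One sample therefore contributes a spike of height $M(z_i)/(\lambda n)$. Among $n$ uniform samples, the closest to the circle is at distance about $1/n$, so its spike has height about $(\log n)/(\lambda n)$. With the Bergman kernel the height would be about $n/\lambda$. Our main theorem shows that such spikes are the only obstruction, including when the loss is not linear.

**Theorem 4.1.** *Assume that $M$ is locally bounded, or that $\mu$ dominates a positive multiple of $V$ on each compact subset of $\mathcal X$. The following are equivalent.*

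1. *$\int\omega M\,d\mu<\infty$.*
2. *For every task with marginal $\mu$ and every constant $\lambda$, almost surely $\|f_n-f_P\|_\infty\to0$.*
3. *For every task with marginal $\mu$, some bounded schedule makes the rule robust.*

*Moreover, a bounded schedule that is robust for all these tasks satisfies $\lambda_n\sqrt n\to\infty$.*

The last assertion rules out a constant slack penalty, for which $\lambda_n$ has order $1/n$. On a simply connected planar domain with $\omega=1$, condition 1 says that the hyperbolic distance from a sample to $0$ has finite mean. On convex domains the criterion can be decided with no smoothness assumption.

**Theorem 4.2.** *Let $\mathcal X\subset\mathbb C^d$ be bounded and convex, let $\omega=1$, and let $\mu$ have a density bounded above and away from zero. The conditions of Theorem 4.1 hold if and only if $d=1$.*

The proof that 3 implies 1 also applies to the Bergman norm, for which $\int K(z,z)\,dV=\dim A^2(\mathcal X)=\infty$. So in the plane the Dirichlet rule is robust and the Bergman rule is not, as the experiments of [1] suggested. On the disc we also obtain a rate.

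**Theorem 4.3.** *Let $\mathcal X=\mathbb D$, $\omega=1$ and $\mu\le\beta V$. For all $n$ and $\lambda$,*
$$\mathbb E\|f_n-f_P\|_\infty\le\frac2\lambda\left(\sqrt{\frac{(1+\beta)(2+\log n)}n}+\frac{2\beta}n\right).$$
*If the labels are fair coin flips, the left side is at least $c\min\{1,1/(\lambda\sqrt n)\}$ for an absolute constant $c>0$.*

Theorem 4.1 also shows how to repair the rule. If $M$ is locally bounded, the weight $\omega=1/M$ makes it robust for every task. A slightly smaller weight removes the need for random sampling. Let $W_1$ be the Wasserstein distance for the metric $|z-z'|+|t-t'|$.

**Theorem 4.4.** *Let $M$ be locally bounded and fix $\lambda$. Suppose that $\omega(z)M(z)\to0$ as $z\to\partial\mathcal X$, as it does for*
$$\omega(z)=\min\{1,\operatorname{dist}(z,\partial\mathcal X)\}/M(z).$$
*For every $\epsilon>0$ there is $\delta>0$ such that all probability measures $Q,Q'$ on $\mathcal X\times\{\pm1\}$ satisfy*
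$$W_1(Q,Q')\le\delta\quad\Longrightarrow\quad\|f_Q-f_{Q'}\|_\infty\le\epsilon.$$

This applies to any two training sets, however they were produced. Since $\mathcal X$ is bounded, $\sup_P\mathbb EW_1(P_n,P)\to0$, so the sample size needed for a given uniform accuracy and confidence does not depend on the task. An adversary who replaces a fraction $\eta$ of the samples and moves the others by at most $\eta$ changes $P_n$ by $O(\eta)$ in $W_1$. The output is therefore stable under poisoning as well.

## 5 Robust training of finite networks

In practice the rule is run on finitely many features. We now set $\omega=1$ and ask how fast their number may grow.

**Definition 5.1 (three models).** Each model has a compact domain $\mathcal X$, spaces $\mathcal H_m$, a reference measure $\nu$ and an *exposed set* $\Gamma$.

- *Ball* ($d\ge2$). $\mathcal X$ is the closed unit ball of $\mathbb C^d$. The space $\mathcal H_m$ consists of the holomorphic polynomials of degree at most $m$, with the norm of Definition 3.1. Here $\nu=V$ and $\Gamma$ is the sphere. We also allow $m=\infty$, meaning the whole Dirichlet space.
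- *Sphere* ($d\ge1$). This is the same with $m$ finite and $\nu$ uniform on the sphere. For $d=1$ it is the toy problem of [1] with random sample points.
- *Cube* ($d\ge2$). Here $\mathcal X=\Gamma=[0,\pi]^d\subset\mathbb R^d$ and $\nu=V$. The space $\mathcal H_m$ is spanned by the functions $\prod_j\cos k_jx_j$ with $0\le k_j\le m$, and $\|f\|^2=|\int f\,dV|^2+\int|\nabla f|^2dV$.

The cube model uses the weakly-harmonic features of [2]. Its output is real by uniqueness, so it is a network with one hidden layer of fixed cosine neurons, trained with the hinge loss.

Let $K_m$ be the kernel of $\mathcal H_m$, and put $\kappa_m=\sup_zK_m(z,z)$ and $N=\dim\mathcal H_m\asymp m^d$. From now on $f_n$ is the minimizer over $\mathcal H_{m_n}$, where $m_n\to\infty$. We call a function *nontrivial* if its real part takes both signs.

**Theorem 5.2.** *In any of the three models, let $P$ be a task with $d\mu/d\nu$ bounded above and away from zero.*

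1. *If $\kappa_{m_n}=o(n)$, the rule is robust for every constant $\lambda$, and its limit depends only on $P$ and $\lambda$.*
2. *Otherwise, under no schedule does $f_n$ converge uniformly, even in probability, to a fixed nontrivial function.*
3. *Suppose that $\kappa_{m_n}/n\to\infty$, that $d\ge3$ in the ball model, and that each label has conditional probability at least $\eta>0$ everywhere. Then for every schedule and every $\rho>0$, with probability tending to one, $\Re f_n$ takes both signs within distance $\rho$ of every point of $\Gamma$.*

In terms of the number of features, the condition in part 1 reads as follows.

| Model | Order of $\kappa_m$ | Condition for robustness |
|---|---|---|
| sphere with $d=1$; cube with $d=2$ | $\log m$ | $\log N=o(n)$ |
| ball or sphere with $d\ge2$ | $m^{d-1}$ | $N=o(n^{d/(d-1)})$ |
| cube with $d\ge3$ | $m^{d-2}$ | $N=o(n^{d/(d-2)})$ |

In the sphere and cube models, part 3 says that the adversarial error tends to one at every fixed radius.

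Part 2 needs no label noise, and it remains true if the constant term is not penalized, as in [1]. For example, take $\mu=\nu$ on the ball or sphere, with the label given by the sign of the real part of the first coordinate. The limit in part 1 is odd by symmetry. Its expected loss is below one, by comparison with a small multiple of that coordinate. It is therefore nontrivial, and this task exhibits the threshold exactly.

In [1, Definition 2.13], adversarial examples transfer between two learners when both their values and their gradients become close. Uniform closeness of this kind has a lower threshold, which is the same in every dimension.

**Theorem 5.3.** *Consider the ball model, now with any $d\ge1$, and a task as in Theorem 5.2. If $N=o(n)$ and $\lambda$ is constant, then almost surely $f_n$ and $\nabla f_n$ converge uniformly to limits that depend only on $P$ and $\lambda$. If $N\ne o(n)$, under no schedule do they converge uniformly in probability to a fixed nontrivial function and its gradient.*

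## 6 Conclusion

Minimizing the Dirichlet energy gives a robust classifier exactly when single samples cannot leave visible spikes. For evenly spread data on a convex domain this is automatic in one complex dimension and false in all others. Robustness can be restored by weighting the samples by their leverage, or by keeping the number of features below the thresholds above.

Three limitations remain. Robustness here concerns convergence to the infinite-sample classifier, and does not assert that this classifier is accurate. Apart from Theorem 4.3, the positive results keep $\lambda$ constant, and the bounds of that theorem differ by a factor $\sqrt{\log n}$. Finally, our networks have fixed hidden weights.

## Appendix A. Comparison with the literature

The loss, the energy penalty and the notions of robustness and transfer come from [1]. Its sequel [2] identifies a different obstruction, namely that continuous hypotheses cannot converge uniformly to a discontinuous target. The failures proved here are caused by individual samples.

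Hable and Christmann [9] prove that $Q\mapsto f_Q$ is continuous in the Hilbert norm when the kernel is bounded, and [12] gives quantitative stability bounds. Zhang, Xu and Sun [20] study robustness in a setting that admits unbounded kernels, such as polynomial ones. Convergence in the Hilbert norm does not imply uniform convergence in the Dirichlet space. Theorems 4.1 and 4.4 obtain uniform convergence there, the first under a condition that is also necessary. Downweighting points of high leverage is Mallows' idea from robust regression; see [10].

Spikes under Dirichlet regularization are known from [13, 6]. The closest threshold is that of Calder, Slepčev and Thorpe [5]. They show that graph Laplacian learning with smooth, noiseless labels is well posed when the label rate is much larger than the squared length scale, and degenerate when it is much smaller. Theorem 5.2 concerns a different estimator. It allows arbitrary labels, controls the hypothesis on the whole domain, and decides the critical case. The cube scaling $n\asymp m^{d-2}$ is the capacity scaling of the crushed-ice problem [16]. Talwai and Simchi-Levi [19] truncate Green functions to obtain mean-square regression rates, and Peng and Yang [15] show that interpolation harms adversarial robustness in regression.

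Testing optimality against kernel sections is a standard device. Peng [14] develops it systematically to obtain sup-norm bounds for least squares. The replace-one argument in Theorem 4.3 is from [4]. The symmetry in Proposition 3.3 is classical for Bergman kernels of circular domains; see [3]. The necessity in Theorem 4.1 adapts the usual converse to the strong law of large numbers. We are not aware of earlier versions of the criterion in Theorem 4.1, the dichotomy in Theorem 4.2, or the equivalences in Section 5.

## Appendix B. Proofs of the theorems

Constants $c,C>0$ may change from line to line. They never depend on $n$, $m$, $r$ or $k$.

### B.1 Two lemmas on minimizers

**Lemma B.1.** *Let $g$ lie in the hypothesis space.*

(a) *$\lambda|\langle f_Q,g\rangle|\le\int\omega|g|\,dQ$.*

(b) *Let $\omega=1$, and suppose that $g(z_i)>0$ and $\ell(t_i,f_n(z_i))>0$. Put $v=(t_i-\mathrm i\operatorname{sgn}\Im f_n(z_i))/\sqrt2$, with $\operatorname{sgn}0=0$. Then*
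$$\frac{g(z_i)}{\sqrt2}\le\lambda_nn\,\Re\big(\bar v\langle f_n,g\rangle\big)+\sum_{j\ne i}|g(z_j)|.$$

*Proof.* For $s>0$ and $|v|\le1$, optimality and the Lipschitz property give
$$0\le J_Q(f_Q+svg)-J_Q(f_Q)\le s\lambda\Re\big(\bar v\langle f_Q,g\rangle\big)+s\int\omega|g|\,dQ+O(s^2).$$
Letting $s\to0$ and choosing the phase of $v$ proves (a).

For the $v$ in (b) and small $s$, the quantity $1-t_i\Re f_n(z_i)$ decreases by $sg(z_i)/\sqrt2$. So does $|\Im f_n(z_i)|$, unless it is zero, in which case it stays zero. The $i$-th loss is positive, so it decreases by exactly this amount. Using this for the $i$-th term and the Lipschitz bound for the others proves (b). ∎

**Lemma B.2.** *In the setting of Section 3, fix $\lambda$. Let $Q_n$ and $P$ have mass at most one, with $Q_n\to P$ vaguely and $J_{Q_n}(f_P)\to J_P(f_P)$. Then $f_{Q_n}\to f_P$ compactly. The convergence is uniform if, in addition, $M$ is locally bounded and for each $\epsilon>0$ some compact $L\subset\mathcal X$ satisfies*
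$$\int_{z\notin L}\omega M\,d(Q_n+P)\le\epsilon\quad\text{for all large }n.\tag2$$

*Proof.* By (1), every subsequence of $(f_{Q_n})$ has a further subsequence converging weakly to some $f$. It converges pointwise, and hence compactly by Montel's theorem. Along it, for continuous and compactly supported $\chi:\mathcal X\to[0,1]$,
$$\frac\lambda2\|f\|^2+\int\chi\,\omega\,\ell(t,f)\,dP\le\liminf J_{Q_n}(f_{Q_n})\le\lim J_{Q_n}(f_P)=J_P(f_P).$$
Letting $\chi\uparrow1$ gives $f=f_P$, which proves the first claim.

For the second, note that $|K_z(w)|\le M(w)$ for all $z,w$. By Montel's theorem, $\{K_z:z\in\mathcal X\}$ is totally bounded in $C(L)$. Choose a finite set $Z\subset\mathcal X$ such that every $z$ has some $z'\in Z$ with $\sup_L|K_z-K_{z'}|\le\epsilon$. Put $u_n=f_{Q_n}-f_P$. Lemma B.1(a) with $g=K_z-K_{z'}$ gives, for large $n$,
$$\lambda|u_n(z)-u_n(z')|\le\int\omega|K_z-K_{z'}|\,d(Q_n+P)\le4\epsilon.$$
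Since $u_n\to0$ on $Z$, we get $\limsup\|u_n\|_\infty\le4\epsilon/\lambda$. ∎

### B.2 Propositions 3.3 and 3.4

*Proof of Proposition 3.3.* In case 1, a change of variables gives $E[\sum b_k\phi^k]=\frac{\pi}{\operatorname{area}(\mathcal X)}\sum k|b_k|^2$. Hence
$$K(z,w)=1+\frac{\operatorname{area}(\mathcal X)}\pi\sum_{k\ge1}\frac{(\phi(z)\overline{\phi(w)})^k}k,$$
and the formula for $M$ follows.

In case 2, the rotations $f\mapsto f(\zeta\,\cdot)$ with $|\zeta|=1$ are unitary, so $K(\zeta z,w)=K(z,\bar\zeta w)$. Both sides are holomorphic in $\zeta$ near $\overline{\mathbb D}$, so the identity holds for $|\zeta|\le1$. If $w\in s^2\mathcal X$ with $0<s<1$, then $K(z,w)=K(sz,w/s)$. Both arguments lie in the compact set $s\overline{\mathcal X}\subset\mathcal X$, so $M$ is bounded on $s^2\mathcal X$. ∎

*Proof of Proposition 3.4.* Almost surely $P_n\to P$ weakly. Also $J_{P_n}(f_P)\to J_P(f_P)$ by the strong law, since $J_P(f_P)\le1$. Apply the first part of Lemma B.2, whose proof is equally valid for $A^2(\mathcal X)$. ∎

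### B.3 Theorem 4.1

*Proof.* **1 implies 2.** Suppose first that $\mu$ locally dominates a multiple of $V$. Then condition 1 makes $M$ locally integrable. By the mean value inequality, $|K_z(w)|$ is at most the average of $M$ over a small ball around $w$, for every $z$. So $M$ is locally bounded under either hypothesis.

The strong law, applied along a compact exhaustion of $\mathcal X$, gives (2) almost surely for $Q_n=P_n$. The other hypotheses of Lemma B.2 were checked in Proposition 3.4.

**2 implies 3.** This is immediate.

**3 implies 1.** Let the labels be fair coin flips independent of the inputs. Flipping all labels preserves the law of the samples and changes $f_n$ to $-f_n$. The nonrandom limit is therefore $0$.

Whenever $\|f_n\|_\infty<1/2$, each loss equals $1-t_i\Re w$ for $w$ near $f_n(z_i)$. The objective is then differentiable at $f_n$, and setting its gradient to zero gives
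$$\lambda_nn\,f_n=\Sigma_n:=\sum_{i\le n}\omega(z_i)t_iK_{z_i}.\tag3$$
Almost surely this holds for all large $n$. Since the schedule is bounded, $\|\Sigma_n\|_\infty=o(n)$, and so
$$\omega(z_n)M(z_n)=\|\Sigma_n-\Sigma_{n-1}\|_\infty=o(n).$$
The second Borel–Cantelli lemma gives $\sum_n\mu(\omega M>n)<\infty$, which is condition 1.

Finally, evaluating (3) at $0$ gives $\sum_{i\le n}\omega(z_i)t_i=o(\lambda_nn)$ almost surely. The summands are independent, identically distributed and centered, with positive finite variance. The central limit theorem then excludes any bounded subsequence of $\lambda_n\sqrt n$. ∎

### B.4 Theorem 4.2

*Proof.* We must decide whether $\int M\,dV$ is finite. Fix a ball $B(0,\rho)\subset\mathcal X$.

**The case $d=1$.** The Schwarz–Pick lemma gives $|\phi'(z)|/(1-|\phi(z)|^2)\le1/\operatorname{dist}(z,\partial\mathcal X)$. For $\zeta\in\partial\mathcal X$ and $0\le s<1$, convexity gives $\operatorname{dist}(s\zeta,\partial\mathcal X)\ge\rho(1-s)$. Integrating along the segment from $0$ to $s\zeta$ and using Proposition 3.3, we obtain
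$$M(s\zeta)\le1+C\log\frac1{1-s}.$$
This is integrable because $V(s\mathcal X)=s^2$.

**The case $d\ge2$.** Since $M(z)\ge K(z,z)$, it suffices to show that $\int K(z,z)\,dV=\infty$.

Let $f$ be a polynomial of degree at most $k$, and put $Tf(z)=f((1+1/k)z)$. By the Cauchy estimates, $|\nabla f(z)|^2$ is at most $Ck^2$ times the average of $|f|^2$ over $B(z,\rho/k)$. For $z\in\mathcal X$, this ball lies in $(1+1/k)\mathcal X$ by convexity. Integrating over $z$, and bounding $|f(0)|^2$ by the mean value inequality, we get
$$\|f\|^2\le Ck^2\|Tf\|_{L^2(V)}^2.$$

Let $A$ and $A_0$ be the Gram matrices of the monomials of degree at most $k$ in $\mathcal H$ and in $L^2(V)$. Their size is $N=\binom{k+d}d\ge k^2/2$. In this basis $T$ is diagonal with entries in $[1,e]$. Taking determinants in $A\preceq Ck^2T^*A_0T$ yields
$$(\det A_0/\det A)^{1/N}\ge ck^{-2}.\tag4$$

Suppose that $\int K(z,z)\,dV<\infty$. Then the form $\int|f|^2dV$ on $\mathcal H$ is given by a positive operator with this finite trace. Its eigenvalues $s_1\ge s_2\ge\cdots$ are summable, so $js_j\to0$.

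The ratio $\det A_0/\det A$ is the determinant of the compression of this operator to an $N$-dimensional subspace. By the min–max principle it is at most $s_1\cdots s_N$. The inequality of arithmetic and geometric means and $N!\ge(N/e)^N$ give
$$(s_1\cdots s_N)^{1/N}\le\frac eN\cdot\frac1N\sum_{j\le N}js_j=o(1/N)=o(k^{-2}).$$
This contradicts (4) as $k\to\infty$. ∎

### B.5 Theorem 4.3

*Proof.* Here $K(z,w)=1+\sum_{k\ge1}(z\bar w)^k/k$ and $\int|w|^k\,dV=2/(k+2)$. Hence $\mathbb E\|K_{z_1}\|^2\le1+\beta$.

Let $f_n'$ be the output when the first sample is replaced by an independent copy $(z',t')$. Adding the inequalities (1) for the two training sets gives
$$\|f_n-f_n'\|\le\frac{\|K_{z_1}\|+\|K_{z'}\|}{\lambda n}.$$
By exchangeability,
$$\mathbb E[J_P(f_n)-J_{P_n}(f_n)]=\mathbb E[\ell(t_1,f_n'(z_1))-\ell(t_1,f_n(z_1))]\le\frac{2(1+\beta)}{\lambda n}.$$
Also $\mathbb EJ_{P_n}(f_n)\le J_P(f_P)$. So (1) gives $\mathbb E\|f_n-f_P\|^2\le4(1+\beta)/(\lambda^2n)$.

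Let $\Pi$ truncate Taylor series at degree $n$. By the Cauchy–Schwarz inequality, $\|\Pi u\|_\infty\le\sqrt{2+\log n}\,\|u\|$. Lemma B.1(a) with $g=K_z-\Pi K_z$ gives
$$\lambda\|f_Q-\Pi f_Q\|_\infty\le\int\sum_{k>n}\frac{|w|^k}k\,dQ.$$
The right side is at most $2\beta/n$ for $Q=P$, and also in expectation for $Q=P_n$. Adding the bounds for $\Pi(f_n-f_P)$ and for the two tails proves the upper bound.

For fair labels, $f_P=0$ by symmetry. By (3), $\|f_n\|_\infty\ge\min\{1/2,\ |\sum t_i|/(\lambda n)\}$. The Paley–Zygmund inequality gives $|\sum t_i|\ge\sqrt n/2$ with probability at least $3/16$, which proves the lower bound. ∎

### B.6 Theorem 4.4

*Proof.* The family $\{K_z\}$ is locally bounded, hence locally equicontinuous. So $M=\sup_z|K_z|$ is continuous, and the weights proposed in Section 4 are admissible.

Suppose that $W_1(Q_n,Q_n')\to0$ but $\|f_{Q_n}-f_{Q_n'}\|_\infty>\epsilon$. Along a subsequence, $Q_n$ and $Q_n'$ converge weakly to a common measure on the compact set $\overline{\mathcal X}\times\{\pm1\}$. Let $P$ be its restriction to $\mathcal X\times\{\pm1\}$. Both sequences converge vaguely to $P$.

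The function $\omega\,\ell(t,f_P)$ is continuous and at most $(1+\|f_P\|)\omega M$, so it extends continuously by zero to the boundary. Thus $J_{Q_n}(f_P)$ and $J_{Q_n'}(f_P)$ tend to $J_P(f_P)$. Condition (2) holds because $\omega M$ vanishes at the boundary. By Lemma B.2, both $f_{Q_n}$ and $f_{Q_n'}$ converge uniformly to $f_P$, a contradiction. ∎

### B.7 Two lemmas on truncated kernels

We use two published results.

- *M. Riesz* [8, §4.1]. For $1<p<\infty$, the cubic partial sum operators of Fourier series on $L^p(\mathbb T^d)$ are uniformly bounded and converge strongly to the identity.
- *Rudin* [17, Proposition 1.4.10]. The integral of $|1-\langle z,w\rangle|^{-s}$ in $w$ is bounded uniformly in $|z|<1$, over the unit sphere of $\mathbb C^d$ if $s<d$ and over the unit ball if $s<d+1$. By Fatou's lemma the bounds extend to $|z|=1$.

Write $\Pi_r$ for the orthogonal projection onto $\mathcal H_r$, and $R=R_{r,m}=K_m-K_r$ for $m\ge r$. The function $R(\cdot,z)$ represents the functional $f\mapsto(f-\Pi_rf)(z)$ on $\mathcal H_m$. Since $R$ is a positive definite kernel, $|R|\le\kappa_m$.

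**Lemma B.3.** *In each model, $\kappa_m$ has the order given in the table, and the following hold.*

(a) *There are $p\in(1,2]$ and positive numbers $\theta_r\to0$ with $\|R_{r,m}(z,\cdot)\|_{L^p(\mu)}\le\theta_r$ for all $z$ and all $m\ge r\ge0$. In the ball model this holds for every $d\ge1$, and it also holds for each $\partial R/\partial z_j$.*

(b) *In the sphere and cube models, $K_m(z,z)\ge c\kappa_m$ on $\Gamma$. In the ball model, $K_m(z,z)\ge c\min\{m,(1-|z|)^{-1}\}^{d-1}$.*

*Proof.* It suffices to prove (a) with $\nu$ in place of $\mu$.

**Ball and sphere.** The monomials are orthogonal, and $\|z^\alpha\|_{L^2(V)}^2=d!\,\alpha!/(d+k)!$ for $|\alpha|=k$. It follows that $E[z^\alpha]=k(k+d)\|z^\alpha\|_{L^2(V)}^2$. Hence $K_m(z,w)=F_m(\langle z,w\rangle)$, where $F_m$ is the $m$-th partial sum of
$$F(x)=1+\sum_{k\ge1}a_kx^k,\qquad a_k=\frac{(k+1)\cdots(k+d-1)}{d!\,k}\asymp k^{d-2}.$$
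This gives the order of $\kappa_m$. It also gives (b), since $|z|^{2k}\ge1/16$ when $|z|\ge1/2$ and $k\le(1-|z|)^{-1}$, while $K_m(z,z)\ge1$ always.

The function $F$ is a linear combination of $\log(1-x)$ and the powers $(1-x)^{-j}$ with $0\le j\le d-1$. Thus $|F(x)|\le C|1-x|^{1/2-d}$ and $|F'(x)|\le C|1-x|^{-d}$. Fix $1<p<2d/(2d-1)$. By Rudin's estimate, $F(w_1)\in L^p(\nu)$ in both models, and $F'(w_1)\in L^p(V)$.

Apply Riesz's theorem on each circle $\{\zeta w:|\zeta|=1\}$ and integrate over $w$. Rotation invariance and dominated convergence give $F_m(w_1)\to F(w_1)$ in $L^p(\nu)$, and $F_m'(w_1)\to F'(w_1)$ in $L^p(V)$. Since $\partial R/\partial z_j=\bar w_j(F_m'-F_r')(\langle z,w\rangle)$, unitary invariance proves (a) for $|z|=1$. The $p$-th powers of the norms are subharmonic in $z$, so (a) holds for $|z|<1$ too. The case $m=\infty$ follows from Fatou's lemma.

**Cube.** Put $b_0=1$ and $b_k=|k|^{-2}$ for nonzero $k\in\mathbb Z^d$, and let $G_m(u)=\sum_{|k|_\infty\le m}b_ke^{\mathrm ik\cdot u}$. The product formula for cosines gives
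$$K_m(x,y)=2^{-d}\sum_{\varepsilon\in\{\pm1\}^d}G_m(x_1-\varepsilon_1y_1,\dots,x_d-\varepsilon_dy_d).\tag5$$
The $G_m$ are the cubic partial sums of $G=1+\int_0^\infty(h_s-1)\,ds$, where $h_s$ is the heat kernel of the torus. For $s\le1$ we have $\|h_s\|_1=1$ and $\|h_s\|_\infty\le Cs^{-d/2}$, so $\|h_s\|_p\le Cs^{-d(1-1/p)/2}$. For $s\ge1$, $h_s-1$ decays exponentially. Thus $G\in L^p$ when $d(1-1/p)<2$, and Riesz's theorem proves (a).

By (5), $\kappa_m\le\sum_{|k|_\infty\le m}b_k$. For the lower bound, start from
$$K_m(x,x)\ge\sum_{0\le k_j\le m}b_k\prod_j\cos^2k_jx_j.$$
For each $k$ with $0\le k_j\le m/2$, group the $2^d$ indices obtained by doubling any subset of its coordinates. Each index is used at most $2^d$ times, and doubling divides $b_k$ by at most $4$. Since $\cos^2a+\cos^22a\ge7/16$ for all $a$, we get $K_m(x,x)\ge c\sum_{0\le k_j\le m/2}b_k$. Both bounds have order $m^{d-2}$, or $\log m$ if $d=2$. ∎

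The next lemma is what lets us reach the threshold without losing a logarithm.

**Lemma B.4.** *Let $1<p\le2$ and $\theta>0$. For large $n$, let $0\le\Psi_n(z,w)\le B_n=o(n)$ be $n^{O(1)}$-Lipschitz in $z$, with $\|\Psi_n(z,\cdot)\|_{L^p(\mu)}\le\theta$ for all $z$. Then almost surely*
$$\limsup_n\ \sup_z\frac1n\sum_{i\le n}\Psi_n(z,z_i)\le2\theta.$$

*Proof.* Up to an error $1/n$, the supremum is attained on a fixed net of at most $n^a$ points, for some $a$. Fix $z$ in the net, and put $Y_i=\Psi_n(z,z_i)$ and $s=(a+2)\log n/(n\theta)$. The inequality $e^x\le1+x+x^pe^x$ for $x\ge0$ gives
$$\mathbb Ee^{sY_i}\le1+s\theta+(s\theta)^pe^{sB_n}.$$
Since $B_n=o(n)$, we have $e^{sB_n}=n^{o(1)}$, and so $n(s\theta)^pe^{sB_n}=n^{1-p+o(1)}\to0$. By Markov's inequality, for large $n$,
$$\mathbb P\Big(\sum_iY_i>2n\theta\Big)\le e^{-sn\theta+o(1)}\le2n^{-a-2}.$$
A union bound and the Borel–Cantelli lemma finish the proof. ∎

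### B.8 Theorem 5.2

*Proof of part 1.* Fix $r\ge1$. Write $R=R_{r,m_n}$ and $\tau_n(r)=\sup_z\frac1n\sum_i|R(z,z_i)|$. We first show, after enlarging $\theta_r$ if necessary while keeping $\theta_r\to0$, that almost surely
$$\limsup_n\tau_n(r)\le2\theta_r.\tag6$$
If $m_n\le n$ for large $n$, this is Lemma B.4 with $\Psi_n=|R|$. That covers every case except the two with $\kappa_m\asymp\log m$.

In those two cases, let $w\in\Gamma$ and $\delta=|z-w|$. We claim that $|R(z,w)|\le C/(r\delta)$.

- On the circle, this is summation by parts in $\sum_{r<k\le m}(z\bar w)^k/k$, since $|1-z\bar w|=\delta$.
- On the square, each argument in (5) has distance at least $\delta$ from $2\pi\mathbb Z^2$. Sum $G_m-G_r$ by parts in the coordinate farthest from $2\pi\mathbb Z$. When the other index is $l$, the coefficients have total variation at most $C\max\{r,|l|\}^{-2}$. These variations sum to at most $C/r$.

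If $r\delta<1$, apply the claim to the frequencies above $\lceil1/\delta\rceil$ and bound the rest term by term. This gives $|R|\le C(1+\log\frac1{r\delta})$. So in all cases
$$|R(z,w)|\le\Psi_n(z,w):=\min\{\kappa_{m_n},\ C(r|z-w|)^{-1/4}\}.$$
This majorant is $Cr\kappa_{m_n}^5$-Lipschitz in $z$, and its $L^2(\mu)$ norm is at most $Cr^{-1/4}$. Lemma B.4 now gives (6).

Next, Lemma B.1(a) with $g=R(\cdot,z)$ gives
$$\|f_n-\Pi_rf_n\|_\infty\le\tau_n(r)/\lambda.\tag7$$
Let $f_{Q,r}$ minimize $J_Q$ over $\mathcal H_r$. Projection does not increase the norm and the loss is 1-Lipschitz, so
$$J_{P_n}(f_{P_n,r})\le J_{P_n}(\Pi_rf_n)\le J_{P_n}(f_n)+\tau_n(r)/\lambda.$$
By (1), $\|f_n-f_{P_n,r}\|\le\sqrt{2\tau_n(r)}/\lambda$.

On the compact ball $\|f\|^2\le2/\lambda$ of $\mathcal H_r$, the functionals $J_{P_n}$ are uniformly Lipschitz. By the strong law on a countable dense subset, they converge uniformly to $J_P$ almost surely. Then (1) gives $f_{P_n,r}\to f_{P,r}$. Hence, almost surely for every $r$,
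$$\limsup_n\|f_n-f_{P,r}\|\le2\sqrt{\theta_r}/\lambda.$$

Let $(\tilde f_l)$ be a second run on the same task with the same $\lambda$, possibly with other samples and other degrees that satisfy the hypothesis. Letting $r\to\infty$ in the last display shows that $\|f_n-\tilde f_l\|\to0$ as $n,l\to\infty$. Since $\|\Pi_ru\|_\infty\le\sqrt{\kappa_r}\,\|u\|$, (6) and (7) give
$$\limsup_{n,l}\|f_n-\tilde f_l\|_\infty\le4\theta_r/\lambda\quad\text{for every }r.$$
Taking the two runs equal proves uniform convergence. Taking them independent shows that the limit depends only on $P$ and $\lambda$. ∎

*Proof of part 2.* Suppose that $f_n\to f$ uniformly in probability, with $f$ nontrivial. Each $f_n$ is a uniform limit of elements of the finite-dimensional spaces $\mathcal H_m$. For $m_n=\infty$ this holds because $f_n$ is a combination of $1$ and the $K_{z_i}$. So $f$ is also such a limit, and in particular it is continuous.

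We have $\|f_n-\Pi_0f_n\|_{L^2(V)}^2\le E[f_n]\le2/\lambda_n$, and $f$ is not constant. Hence $\lambda_n\le\Lambda$ for some $\Lambda$. Pass to a subsequence on which $\kappa_{m_n}/n$ is bounded away from zero.

Let $\sigma$ be the uniform measure on $\Gamma$. The features are orthogonal in $L^2(\sigma)$, so $\Pi_r$ is also the $L^2(\sigma)$ projection onto $\mathcal H_r$. It is therefore bounded in the uniform norm for fixed $r$, and $\Pi_rf\to f$ in $L^2(\sigma)$.

The function $\Re f$ takes both signs on $\Gamma$, by the maximum principle in the complex models. Since $\Gamma$ is connected, $\{|\Re f|<1/4\}$ meets $\Gamma$ in a set of positive measure. Fix $\epsilon>0$. We can then choose $r$ with $\theta_r\le\epsilon/4$, and a neighbourhood $U\subset\mathcal X$ of a point of $\Gamma$, such that
$$|\Re f|<\tfrac14\quad\text{and}\quad|f-\Pi_rf|<\epsilon\qquad\text{on }U.\tag8$$

For large $n$, Lemma B.3(b) provides sets $D_n\subset U$ with
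$$c_U\le n\mu(D_n)\le\tfrac12,\qquad K_{m_n}(z,z)\ge\gamma n\quad\text{on }D_n.$$
Here $c_U>0$, and $\gamma>0$ does not depend on $\epsilon$, $r$ or $U$. In the sphere and cube models, take a subset of $U\cap\Gamma$. In the ball model, take a subset of $U\cap\{1-1/n<|z|<1\}$.

Condition on $z_i\in D_n$. With probability at least $1/2$, no other sample lies in $D_n$. By Markov's inequality and Lemma B.3(a), with probability at least $3/4$,
$$\sum_{j\ne i}|R(z_j,z_i)|\le\epsilon n.\tag9$$
The events "$z_i$ is the only sample in $D_n$, and (9) holds" are disjoint in $i$. So one of them occurs with probability at least $c_U/4$.

By (8), with probability tending to one, $|\Re f_n|<1/2$ and $|f_n-\Pi_rf_n|<2\epsilon$ on $U$. For large $n$, all of this happens together with positive probability. The loss at $z_i$ is then positive, and Lemma B.1(b) with $g=R(\cdot,z_i)$ yields
$$\frac{\gamma n-\kappa_r}{\sqrt2}\le2\Lambda n\epsilon+n\epsilon.$$
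Dividing by $n$ and letting $n\to\infty$ gives $\gamma\le\sqrt2(2\Lambda+1)\epsilon$. This is false for small $\epsilon$.

The function $g$ is orthogonal to constants, so the argument also applies to any minimizer when the constant term is not penalized. ∎

*Proof of part 3.* Cover $\Gamma$ by finitely many balls $U$ of radius $\rho/2$ centered on $\Gamma$. Fix one ball and a label $t$. It suffices to find, with probability tending to one, a sample in $U$ at which $t\Re f_n>0$.

In the sphere and cube models, let $D_n=U\cap\Gamma$. In the ball model, let $D_n=U\cap\{1-n^{-2/3}<|z|<1\}$. Then $n\mu(D_n)\to\infty$. By Lemma B.3(b), using $d\ge3$ in the ball model,
$$L_n:=\inf_{z\in D_n}K_{m_n}(z,z)/n\to\infty.$$

Suppose that $z_i\in D_n$ and $t_i\Re f_n(z_i)\le0$. Apply Lemma B.1(b) with $g=K_{m_n}(\cdot,z_i)$. The term containing $\lambda_n$ is nonpositive, because
$$\sqrt2\,\Re(\bar vf_n(z_i))=t_i\Re f_n(z_i)-|\Im f_n(z_i)|\le0.$$
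Hence $\sum_{j\ne i}|K_{m_n}(z_j,z_i)|\ge nL_n/\sqrt2$. Given $(z_i,t_i)$, each summand has mean at most $1+\theta_0$, so this has probability at most $\sqrt2(1+\theta_0)/L_n\to0$.

The number of samples in $D_n$ with label $t$ is binomial, with mean $q_n\ge\eta n\mu(D_n)\to\infty$. The expected number of these with $t\Re f_n\le0$ is $o(q_n)$. With probability tending to one, the first number exceeds $q_n/2$ and the second does not. ∎

### B.9 Theorem 5.3

*Proof.* Suppose that $m_n^d=o(n)$. Then $m_n\le n$ for large $n$ and $\kappa_{m_n}=o(n)$. So the proof of part 1 of Theorem 5.2 applies, also for $d=1$. It gives $\|f_n-\tilde f_l\|\to0$ and uniform convergence of the values.

The function $w\mapsto\overline{\partial R(z,w)/\partial z_j}$ lies in $\mathcal H_{m_n}$ and represents $f\mapsto\partial_j(f-\Pi_rf)(z)$. It is bounded by $\sum_{k\le m_n}ka_k\le Cm_n^d=o(n)$, and it is $n^{O(1)}$-Lipschitz in $z$. Lemmas B.1(a), B.3(a) and B.4 give, almost surely,
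$$\limsup_n\|\partial_j(f_n-\Pi_rf_n)\|_\infty\le2\theta_r/\lambda.$$
For fixed $r$, $\partial_j\Pi_r(f_n-\tilde f_l)\to0$ uniformly, since $\mathcal H_r$ has finite dimension. Letting $r\to\infty$ proves the first assertion.

Now suppose that $m_n^d/n$ is bounded away from zero along a subsequence, and that $f_n\to f$ and $\nabla f_n\to\nabla f$ uniformly in probability, with $f$ nontrivial. As in part 2 of Theorem 5.2, $\lambda_n\le\Lambda$. The radial derivatives $h_n=\sum_jz_j\partial_jf_n$ converge uniformly in probability to $h=\sum_jz_j\partial_jf$, and $\Pi_rh\to h$ in $L^2(\sigma)$.

Given $\epsilon>0$, choose $r$ with $d\theta_r\le\epsilon/4$, and a neighbourhood $U$ of a point of the sphere on which $|\Re f|<1/4$ and $|h-\Pi_rh|<\epsilon$. Choose $D_n\subset U\cap\{1-1/n<|z|<1\}$ with $c_U\le n\mu(D_n)\le1/2$. For $z\in D_n$, put
$$g_z(w)=\sum_{r<k\le m_n}ka_k\langle w,z\rangle^k.$$
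Then $\langle f_n,g_z\rangle=(h_n-\Pi_rh_n)(z)$. By Lemma B.3(a), $\int|g_z|\,d\mu\le d\theta_r$. Moreover,
$$g_z(z)\ge c\min\{m_n,n\}^d-Cr^d\ge\gamma n-Cr^d,$$
where $\gamma>0$ does not depend on $\epsilon$.

By the argument for (9), with probability at least $c_U/4$ some $z_i\in D_n$ has $\sum_{j\ne i}|g_{z_i}(z_j)|\le\epsilon n$. With probability tending to one, $|\Re f_n|<1/2$ and $|h_n-\Pi_rh_n|<2\epsilon$ on $U$. Lemma B.1(b) then gives
$$\gamma n-Cr^d\le\sqrt2(2\Lambda+1)\epsilon n$$
for all large $n$ in the subsequence. This is false for small $\epsilon$. ∎
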